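# An Exact Capacity Criterion for the Tree Echo State Property of Deep Reservoirs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The known conditions for the Tree Echo State Property of a deep recursive reservoir leave a wide gap, and they see the input tree only through its maximum degree. We replace them by one criterion: the vanishing of the $L^3$ capacity of the tree, with resistances determined by a joint spectral radius of the recursive weights. The criterion is sufficient for all labels and all input and inter-layer weights. For almost every network it is also necessary, even with two scalar labels, if finite sub-trees may be attached to the input. For normal or non-negative recursive weights it is necessary on the tree itself, with null labels. The critical case is included. We also find the optimal worst-case rates of forgetting, which at the threshold deteriorate by a cube root with each critical layer.

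*Keywords:* Reservoir Computing, Deep Tree Echo State Networks, Echo State Property, Branching Number, Non-linear Capacity

## 1. Introduction

A recursive neural network encodes a tree by applying one state transition function at every node, from the leaves to the root. In Reservoir Computing this function is not trained, so its weights must be chosen to make the encoding stable. Gallicchio and Micheli [8] introduced the Deep Tree Echo State Network (DeepTESN) and its notion of stability, the Tree Echo State Property (TESP). For trees of degree at most $k$, recursive matrices $\hat W^{(l)}$, and input and inter-layer matrices $W^{(l)}$, their sufficient and necessary conditions are, respectively,

$$
\sigma_T=k\max_l\sum_{i\le l}\|\hat W^{(i)}\|_2\prod_{i<j\le l}\|W^{(j)}\|_2<1,
\qquad
\rho_T=k\max_l\rho(\hat W^{(l)})<1 .
$$

The gap between them can grow exponentially with the number of layers, and both treat every tree as a perfect $k$-ary one. We ask instead on exactly which trees a given deep reservoir is stable. Three lines of earlier work bear on this question.

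The first is the study of the *Echo State Property*. For sequences, Jaeger's condition $\|\hat W\|_2<1$ [10] was relaxed by diagonal scaling [5, 19], extended to $\|\hat W\|_2=1$ [14], and carried over to deep reservoirs [7]. Related matrix inequalities cover other recurrent architectures [6]. For fixed-point iterations on finite graphs there are the layer-wise condition $k\|\hat W\|_2<1$ [9] and refinements using the spectrum of the graph [18].

The second is the *joint spectral radius* [3, 11, 17]. Treating the slopes of a non-linearity as time-varying gains, and controlling the resulting matrix products by an extremal norm, is classical in absolute stability theory [1]. That theory was applied to recurrent networks in [2].

The third is *potential theory on trees*. Lyons showed that the branching number locates phase transitions on general trees [12, 13]. Pemantle and Peres [15] decided the critical case for scalar concave recursions by an $L^p$ capacity. Theirs is the closest result to ours, since it yields our criterion for a single unit with a positive weight. A general reservoir, however, is vector-valued and is neither monotone nor concave.

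We prove that the capacity criterion nevertheless governs reservoirs of any width and depth. The proof has three steps. In a suitable norm, each strongly connected group of units is dominated by a single tanh unit, with no loss in the cubic term. Conversely, positive capacity lets a vector perturbation travel to the root without cancellation among siblings. Finally, finite sub-trees can steer all layers of a generic reservoir at once, so necessity holds for the given weights and two labels.

Section 2 recalls the model, and Section 3 defines the gain of a reservoir and the capacity of a tree. Section 4 states the results, Section 5 gives examples, and Section 6 concludes. The proofs are in the appendices.

## 2. Deep Tree Echo State Networks

An *input tree* $\mathbf t$ has a root $o$ and may be infinite. Each node $n$ has a depth $|n|$, a finite set of children $ch(n)$, and a label $u(n)$ in a compact set $\mathcal U\subset\mathbb R^{N_U}$. The degree of a node is its number of children, and $Z_j$ is the number of nodes at depth $j$. We write $\|\cdot\|$ for the maximum norm and its operator norm, $\|\cdot\|_2$ for their Euclidean counterparts, and $\rho(\cdot)$ for the spectral radius.

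A DeepTESN has $N_L$ layers of $N_R$ units, and we put $N=N_LN_R$. For $y=(y^{(1)},\dots,y^{(N_L)})\in\mathbb R^N$, define $F=(F^{(1)},\dots,F^{(N_L)})$ by

$$
F^{(l)}(u,y)=\tanh\big(W^{(l)}F^{(l-1)}(u,y)+\hat W^{(l)}y^{(l)}\big),\qquad F^{(0)}(u,y)=u. \tag{1}
$$

The states obey

$$
x(n)=F\Big(u(n),\sum_{c\in ch(n)}x(c)\Big). \tag{2}
$$

This is the model of [8], with null states for absent children. The *state of a finite tree* is the state of its root.

An *extension* of $\mathbf t$ is obtained by attaching to each node finitely many finite input trees (possibly none) as further children.

**Definition 1 (Non-degenerate network).** *A DeepTESN is non-degenerate if every $\hat W^{(l)}$ is invertible and there is $u_0$ with $\pm u_0\in\mathcal U$ such that the $N$ entries of the vectors $\hat W^{(l)}F^{(l)}(u_0,0)$, $l=1,\dots,N_L$, have distinct non-zero absolute values.*

**Remark 1.** If $\mathcal U$ contains two opposite non-zero labels, for instance $\mathcal U=\{-1,1\}$, then Lebesgue-almost every DeepTESN is non-degenerate. Indeed, the vectors $F^{(l)}(u_0,0)$ depend only on the matrices $W^{(i)}$ and are non-zero for almost all of them. The $N$ entries are then a surjective linear function of the recursive weights. Non-degeneracy is preserved when all $\hat W^{(l)}$ are multiplied by one non-zero factor, so it is compatible with tuning a network to a critical point.

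## 3. Reservoir Gain and Tree Capacity

### 3.1. Reservoir Gain

A *mask* is a diagonal matrix with entries in $[0,1]$. A *masked product* of length $j$ of a square matrix $A$ is a matrix $Q=D_1A\cdots D_jA$, where the $D_i$ are masks. The *gain* of $A$ is the joint spectral radius

$$
\gamma(A)=\lim_{j\to\infty}\ \max_{Q\text{ of length }j}\|Q\|^{1/j}.
$$

We use two standard facts [11]. First, for every operator norm $\|\cdot\|'$ and every $j\ge1$,

$$
\max_{Q\text{ of length }j}\rho(Q)\ \le\ \gamma(A)^j\ \le\ \max_{Q\text{ of length }j}\|Q\|'. \tag{3}
$$

By convexity, the last maximum is attained at masks with entries in $\{0,1\}$. Second, the joint spectral radius of a bounded block-triangular family is the largest of those of its diagonal blocks.

For a DeepTESN we set

$$
\gamma_*=\max_l\gamma(\hat W^{(l)}),\qquad \rho_*=\max_l\rho(\hat W^{(l)}).
$$

Masks commute with positive diagonal matrices $S$, and $|Q|\le|A|^j$ entry-wise. Hence

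$$
\rho(A)\le\gamma(A)\le\min\Big\{\inf_S\|SAS^{-1}\|_2,\ \rho(|A|)\Big\}. \tag{4}
$$

In particular, $\gamma_*=\rho_*$ if each recursive matrix is normal (e.g., symmetric or orthogonal), non-negative, or triangular.

Split each layer into *blocks*, the strongly connected components of the graph of $\hat W^{(l)}$. The sub-matrix $A_B$ of a block $B$ is either irreducible and non-zero, or the $1\times1$ zero matrix. Order the blocks, layer by layer, so that in (2) each depends only on itself and on earlier blocks. Then $\gamma_*=\max_B\gamma(A_B)$. A block attaining this maximum is *dominant*. For fully connected layers, the blocks are the layers.

### 3.2. Tree Capacity

For $a\ge0$, an *$a$-flow* on $\mathbf t$ is a function $s\ge0$ on the nodes with $s(n)=a\sum_{c\in ch(n)}s(c)$ for all $n$. Define

$$
\operatorname{cap}_a(\mathbf t)=\sup\Big\{s(o):\ s\text{ is an $a$-flow and }\sum_{n\in\pi}s(n)^2\le1\text{ for every descending path }\pi\Big\}. \tag{5}
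$$

For $a>0$ this is the $L^3$ capacity of [15] with resistances $a^{-|n|}$ and a unit resistor above the root. Flows vanish on finite sub-trees, so all extensions of $\mathbf t$ have the same capacity.

The *branching number* $\operatorname{br}(\mathbf t)$ of an infinite tree is the supremum of the $b\ge1$ for which some non-zero $1$-flow satisfies $\theta(n)\le b^{-|n|}$ [13]. The substitution $\theta(n)=a^{|n|}s(n)$ gives

$$
a\operatorname{br}(\mathbf t)<1\ \Rightarrow\ \operatorname{cap}_a(\mathbf t)=0,\qquad
a\operatorname{br}(\mathbf t)>1\ \Rightarrow\ \operatorname{cap}_a(\mathbf t)>0. \tag{6}
$$

In the second case there is an $a$-flow with $s(o)>0$ and $s(n)\le q^{|n|}$ for some $q<1$.

A non-zero $a$-flow defines a *random path*, which moves from a node $n$ with $s(n)>0$ to its child $c$ with probability $as(c)/s(n)$. Started at $o$, it visits $n$ with probability $P(n)=a^{|n|}s(n)/s(o)$. Averaging the constraint in (5) over this path and using $\sum_{|n|=j}P(n)^3\ge Z_j^{-2}$, we get, for infinite trees and $a>0$,

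$$
\operatorname{cap}_a(\mathbf t)\le\Big(\sum_{j\ge0}(a^jZ_j)^{-2}\Big)^{-1/2}. \tag{7}
$$

As in [15], equality holds if the degree depends only on the depth: take $s(n)$ proportional to $1/(a^{|n|}Z_{|n|})$.

## 4. Tree Echo State Property

An *initial condition at depth $h$* assigns a state in $[-1,1]^N$ to each node at depth $h$. Equation (2) then determines the states at smaller depths. Let $\Delta_h(\mathbf t)$ be the largest distance $\|x(o)-z(o)\|$ between root states obtained from two such initial conditions.

**Definition 2 (Tree Echo State Property).** *A DeepTESN has the TESP on $\mathbf t$ if $\Delta_h(\mathbf t)\to0$ as $h\to\infty$.*

**Remark 2.** In [8] the initial state is given to every absent child, at any depth. Read literally, this prevents convergence even for contractions. With one unit, $k=2$, $\hat W=1/4$, and a path with null labels, the initial states $1$ and $0$ give root states at least $\tanh(1/4)$ apart at every height. Definition 2 confines the perturbation to depth $h$, which is the reading under which the proof of sufficiency in [8] applies. It is uniform in the initial conditions, and lets them vary between nodes, as the states of different sub-trees do.

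**Theorem 1 (Sufficient Condition for the Tree Echo State Property).** *Consider any DeepTESN and any input tree $\mathbf t$. If $\operatorname{cap}_a(\mathbf t)=0$ for some $a\ge\gamma_*$, then the TESP holds on $\mathbf t$. In particular, it holds if $\gamma_*\operatorname{br}(\mathbf t)<1$.*

The proof is given in Appendix A.

**Theorem 2 (Necessary and Sufficient Condition for the Tree Echo State Property).** *Consider a non-degenerate DeepTESN and any input tree $\mathbf t$. The TESP holds on every extension of $\mathbf t$ if and only if*

$$
\operatorname{cap}_{\gamma_*}(\mathbf t)=0 .
$$

*If $\mathbf t$ is infinite with bounded degree and $\gamma_*\operatorname{br}(\mathbf t)>1$, the TESP fails on an extension of bounded degree.*

The proof is given in Appendix B. Some freedom in the input, such as that given by extensions, is unavoidable here, because large labels can saturate a reservoir on all trees of a given degree. With null labels the tree can be kept as it is.

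**Theorem 3 (Trees with Null Labels).** *Consider any DeepTESN and any infinite tree $\mathbf t$ with null labels.*

*(i) If $\rho_*\operatorname{br}(\mathbf t)>1$, the TESP fails on $\mathbf t$.*

*(ii) If $\gamma_*=\rho_*$, the TESP holds on $\mathbf t$ if and only if $\operatorname{cap}_{\rho_*}(\mathbf t)=0$. It then holds for every labeling of $\mathbf t$.*

The proof is given in Appendix C.

The criterion depends only on the layer of largest gain. Depth does affect the speed of forgetting. For real $d\ge1$, let $\mathcal T_d$ be the class of input trees with $Z_j\le d^j$ for all $j$. All $k$-ary trees belong to $\mathcal T_k$.

**Theorem 4 (Optimal Rates of Forgetting).** *Consider a DeepTESN with $\gamma_*>0$ and $m$ dominant blocks. There is a constant $C$, depending only on the network and $d$, such that for all $\mathbf t\in\mathcal T_d$ and $h\ge1$,*

$$
\Delta_h(\mathbf t)\le
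\begin{cases}
C\,h^{m-1}(d\gamma_*)^h&\text{if }d\gamma_*<1,\\[2pt]
C\,h^{-1/(2\cdot3^{m-1})}&\text{if }d\gamma_*=1.
\end{cases}
$$

*For all integers $d,m\ge1$ and every $\gamma_*\in(0,1/d]$, some DeepTESN with $m$ layers attains this rate, up to a constant factor, on the infinite perfect $d$-ary tree.*

The proof is given in Appendix D. Power-law forgetting in critical shallow reservoirs for sequences was studied in [14]. The exponents $1/2,1/6,1/18,\dots$ are known for bifurcation amplitudes in feed-forward chains [16], where the same cube-root mechanism acts.

**Remark 3.** On $k$-ary trees, the TESP holds whenever $k\gamma_*\le1$, and $\rho_T\le k\gamma_*\le\sigma_T$. By (4), this condition contains $\sigma_T<1$. It also contains the tests of [5, 9, 14, 19] applied to each $k\hat W^{(l)}$, together with their boundary cases. Theorem 3(i) extends the necessary condition of [8] from perfect trees to all trees. The strict inequality $\rho_T<1$ stated there must be weakened to $\rho_T\le1$, since a normal reservoir with $\rho_T=1$ has the TESP.

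**Remark 4.** For a non-degenerate network, the states of finite trees are dense in $[-1,1]^N$ (Lemma 6). Hence $\Delta_h(\mathbf t)$ is the supremum of the distances between the states of two finite input trees obtained by replacing the sub-trees of $\mathbf t$ at depth $h$. The failures in Theorem 2 are therefore visible on finite inputs with the usual null initialization.

## 5. Examples

**The gain and the earlier tests.** Let $A=vw^{\top}$ with $v=(1,-1)^{\top}$ and $w=(1,1)^{\top}$. Since $ADA=(D_{11}-D_{22})A$, we have $\rho(A)=0$ and $\gamma(A)=1$. By the Cauchy–Schwarz inequality, $\|SAS^{-1}\|_2=\|Sv\|_2\|S^{-1}w\|_2\ge2$. For $\hat W=\lambda A$ with $\lambda>0$, our results certify $k\lambda\le1$, whereas diagonal scaling stops at $k\lambda=1/2$. If $\lambda>1$, non-degenerate networks with $\hat W$ close to $\lambda A$ have $\rho_*$ close to $0$ and $\gamma_*\ge|\hat W_{11}|>1$. They fail the TESP on a bounded-degree tree with just one infinite path from the root.

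**Critical trees.** Let $0<\gamma_*<1$, and let the degree depend only on the depth, with $Z_j$ of order $\gamma_*^{-j}j^{\alpha}$. All these trees have $\gamma_*\operatorname{br}(\mathbf t)=1$. By the equality in (7), the criterion holds exactly when $\alpha\le1/2$. So no exact criterion can depend on the tree through its maximum degree or branching number alone.

**Random trees.** Consider a Galton–Watson tree with mean offspring $\mu\in(1,\infty)$. Almost surely on non-extinction, $\operatorname{br}(\mathbf t)=\mu$ [13], and the non-negative martingale $Z_j/\mu^j$ is bounded. By (6) and (7), the criterion then holds exactly when $\mu\gamma_*\le1$, even if the degrees are unbounded.

**The average-degree rule.** The experiments in [8] replace $k$, heuristically, by the average degree of the inner nodes. Suppose this average is at most $d$ in every truncation of $\mathbf t$, and let $V_j=Z_0+\dots+Z_j$. Then $V_j-1\le dV_{j-1}$, so $V_{j-1}\le1+d+\dots+d^{j-1}$ and $Z_j\le1+(d-1)V_{j-1}\le d^j$. Theorem 4 thus justifies the rule for such trees, with $\gamma_*$ in place of $\rho_*$.

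## 6. Conclusions

The stability of a deep recursive reservoir is decided by the capacity of the input tree at the gain of the reservoir. The criterion is always sufficient, and it is necessary in the settings of Theorems 2 and 3(ii). Stacking layers of equal gain leaves the threshold unchanged but can slow forgetting greatly.

Some limits remain. The gain is explicit for the classes listed after (4), but in general it must be estimated, for example by (3). At the critical point, the extension constructed for Theorem 2 may have unbounded degree. The necessity results assume two opposite labels or a null label, so for one-hot labels we have proved only sufficiency.

## References

[1] N.E. Barabanov. Lyapunov indicator of discrete inclusions, I–III. *Automation and Remote Control*, 49, 1988.

[2] N.E. Barabanov and D.V. Prokhorov. Stability analysis of discrete-time recurrent neural networks. *IEEE Transactions on Neural Networks*, 13(2):292–303, 2002.

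[3] M.A. Berger and Y. Wang. Bounded semigroups of matrices. *Linear Algebra and its Applications*, 166:21–27, 1992.

[4] N. Bourbaki. *General Topology, Chapters 5–10*. Springer, 1989.

[5] M. Buehner and P. Young. A tighter bound for the echo state property. *IEEE Transactions on Neural Networks*, 17(3):820–824, 2006.

[6] W. D'Amico, A. La Bella, and M. Farina. An incremental input-to-state stability condition for a class of recurrent neural networks. *IEEE Transactions on Automatic Control*, 69(4), 2024.

[7] C. Gallicchio and A. Micheli. Echo State Property of Deep Reservoir Computing Networks. *Cognitive Computation*, 9(3):337–350, 2017.

[8] C. Gallicchio and A. Micheli. Deep Reservoir Neural Networks for Trees. *Information Sciences*, 480:174–193, 2019.

[9] C. Gallicchio and A. Micheli. Fast and Deep Graph Neural Networks. In *Proceedings of AAAI*, 2020. arXiv:1911.08941.

[10] H. Jaeger. The "echo state" approach to analysing and training recurrent neural networks. GMD Report 148, 2001.

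[11] R. Jungers. *The Joint Spectral Radius: Theory and Applications*. Springer, 2009.

[12] R. Lyons. The Ising model and percolation on trees and tree-like graphs. *Communications in Mathematical Physics*, 125:337–353, 1989.

[13] R. Lyons. Random walks and percolation on trees. *Annals of Probability*, 18(3):931–958, 1990.

[14] N.M. Mayer. Echo state condition at the critical point. *Entropy*, 19(1):3, 2017.

[15] R. Pemantle and Y. Peres. The critical Ising model on trees, concave recursions and nonlinear capacity. *Annals of Probability*, 38(1):184–206, 2010.

[16] B. Rink and J. Sanders. Amplified Hopf bifurcations in feed-forward networks. *SIAM Journal on Applied Dynamical Systems*, 12(2), 2013. arXiv:1211.4725.

[17] G.-C. Rota and G. Strang. A note on the joint spectral radius. *Indagationes Mathematicae*, 22:379–381, 1960.

[18] D. Tortorella, C. Gallicchio, and A. Micheli. Spectral bounds for Graph Echo State Network stability. In *Proceedings of IJCNN*, 2022.

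[19] I.B. Yildiz, H. Jaeger, and S.J. Kiebel. Re-visiting the echo state property. *Neural Networks*, 35:1–9, 2012.

## Appendix A. Proof of Theorem 1

In the appendices, $\sum_c$ runs over the children of $n$. We first construct an extremal norm for each block, in the manner of [1, 17].

**Lemma 1.** *Let $A$ be the matrix of a block and $\gamma=\gamma(A)$.*

*(i) There is a norm $\nu$ with $\nu(y)\le\|y\|$, $\nu(Dy)\le\nu(y)$ and $\nu(Ay)\le\gamma\nu(y)$ for all $y$ and all masks $D$.*

*(ii) If $0\le a<\gamma$, there is a masked product $R$, of some length $p$, with $\rho(R)^{1/p}>a$.*

*Proof.* If $A$ is the $1\times1$ zero matrix, take the absolute value. Otherwise $A$ is irreducible. Let $Q$ be a masked product of length $j\ge1$, and let $Q_{ii'}$ be an entry of largest modulus. There are indices $i'=i_0,i_1,\dots,i_\ell=i$, with $1\le\ell\le N_R$, such that $w=A_{i_0i_1}\cdots A_{i_{\ell-1}i_\ell}\ne0$. Let $E_r$ be the mask that keeps only coordinate $r$. Then

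$$
R=E_{i_0}A\cdots E_{i_{\ell-1}}A\,E_{i}Q
$$

is a masked product of length $j+\ell$. All its rows except row $i'$ vanish, and $R_{i'i'}=wQ_{ii'}$. With (3), this gives

$$
c_0\|Q\|\le\rho(R)\le\gamma^{j+\ell}
$$

for a constant $c_0>0$ depending only on $A$. Taking $Q=A$ shows that $\gamma>0$. Taking $Q$ with $\|Q\|\ge\gamma^j$ and letting $j\to\infty$ proves (ii).

The same inequality gives $\|Q\|\le C\gamma^j$ for all $Q$. Therefore

$$
\nu_0(y)=\sup\gamma^{-j}\|QDy\|
$$

is a finite norm, where $D$ ranges over masks and $Q$ over masked products of every length $j\ge0$, with $Q=I$ for $j=0$. By construction, $\nu_0(Dy)\le\nu_0(y)$ and $\nu_0(Ay)\le\gamma\nu_0(y)$. A small multiple of $\nu_0$ satisfies (i). ∎

In this norm the vector non-linearity obeys the same bound as a single unit.

**Lemma 2.** *For the norm of Lemma 1 and all vectors $v,w$,*

$$
\nu(\tanh v-\tanh w)\le2\tanh\big(\nu(v-w)/2\big).
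$$

*Proof.* Put $y=v-w$ and $\delta=\tanh v-\tanh w$. The numbers $\delta_i$ and $y_i$ have the same sign. Moreover $|\delta_i|\le2\tanh(|y_i|/2)$, because $\tanh'$ is even and decreases on $[0,\infty)$.

Choose $f$ with $f\cdot\delta=\nu(\delta)$ and $f\cdot y'\le\nu(y')$ for all $y'$. Since $\nu\le\|\cdot\|$, we have $\sum_i|f_i|\le1$. Masking coordinate $i$ of $\delta$ gives $f\cdot\delta-f_i\delta_i\le\nu(\delta)$. Hence $f_i\delta_i\ge0$, and so $f_iy_i\ge0$. By the concavity of $\tanh$ on $[0,\infty)$ and $\tanh0=0$,

$$
\nu(\delta)=\sum_i|f_i||\delta_i|\le2\tanh\Big(\tfrac12\sum_i|f_i||y_i|\Big)=2\tanh\big(\tfrac12f\cdot y\big)\le2\tanh\big(\tfrac12\nu(y)\big).\qquad∎
$$

Let $x,z$ be two families of states with the same labels. Let $\nu_B$ be the norm of block $B$, and set $e_B(n)=\frac12\nu_B(x_B(n)-z_B(n))\in[0,1]$. The difference of the pre-activations of $B$ is $A_B\sum_c(x_B(c)-z_B(c))$, plus a fixed linear function of the differences of earlier blocks at $n$ and of their sums over the children. Thus, wherever both families satisfy (2), Lemmas 1 and 2 give

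$$
e_B(n)\le\tanh\Big(\gamma(A_B)\sum_ce_B(c)+C_0\sum_{B'<B}\Big(e_{B'}(n)+\sum_ce_{B'}(c)\Big)\Big), \tag{A.1}
$$

where $C_0$ depends only on the network.

The next lemma is a form of [15, Corollary 3.4(a)]. We include a proof in our normalization.

**Lemma 3.** *If $e\ge0$ and $e(n)\le\tanh(a\sum_ce(c))$ at every node of $\mathbf t$, then $e(o)\le\sqrt{3/2}\,\operatorname{cap}_a(\mathbf t)$.*

*Proof.* Differentiating $\coth r-1/r=\sum_{j\ge1}2r/(r^2+\pi^2j^2)$ gives $r^{-2}-\sinh^{-2}r\le1/3$, that is, $\coth^2r\ge r^{-2}+2/3$. Put $f=\sqrt{2/3}\,e$ and $S(n)=a\sum_cf(c)$. Whenever $f(n)>0$, we get $S(n)>0$ and

$$
f(n)^{-2}\ge1+S(n)^{-2}.
$$

Assume $f(o)>0$. Define $s(o)=f(o)$ and $s(c)=s(n)f(c)/S(n)$, with $s(c)=0$ if $s(n)=0$. This is an $a$-flow. Where $s>0$, let $r=s/f$. For a child $c$ of $n$ with $s(c)>0$ we have $r(c)=s(n)/S(n)$, so

$$
r(n)^2\ge s(n)^2+r(c)^2 .
$$

Every node with $s>0$ has such a child. Summing along a path gives $\sum s(n)^2\le r(o)^2=1$, so $f(o)\le\operatorname{cap}_a(\mathbf t)$. ∎

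Now let $a\ge\gamma_*$ and $\operatorname{cap}_a(\mathbf t)=0$. The sub-tree rooted at any node $n$ also has capacity zero. Otherwise, extend a non-zero admissible flow on it by $s(n')=a^{|n|-|n'|}s(n)$ on the ancestors $n'$ of $n$ and by zero elsewhere. A small multiple of this flow is admissible on $\mathbf t$, a contradiction.

Suppose that $\Delta_h(\mathbf t)\not\to0$. By compactness of $[-1,1]^N$, continuity of $F$, and a diagonal argument, there are two solutions $x,z$ of (2) on the whole tree with $x(o)\ne z(o)$. Let $B$ be the first block on which they differ at some node. Then (A.1) gives $e_B(n)\le\tanh(a\sum_ce_B(c))$ everywhere. Lemma 3, applied to each sub-tree, gives $e_B\equiv0$, a contradiction. The last assertion of the theorem follows from (6). ∎

## Appendix B. Proof of Theorem 2

Sufficiency follows from Theorem 1, because extensions have the same capacity. For necessity, we first find pre-activations along which a perturbation survives, and then produce them by attaching sub-trees.

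### B.1. Persistent Perturbations

Given a matrix $A$ and a sequence of vectors $\beta=(\beta_j)_{j\ge0}$, consider

$$
\delta(n)=\tanh\Big(\beta_{|n|}+A\sum_c\delta(c)\Big)-\tanh\beta_{|n|}. \tag{B.1}
$$

Call $(A,\beta)$ *persistent* on $\mathbf t$ if there is $\delta_0>0$ such that, for every $h$, some values of $\delta$ at depth $h$ give $\|\delta(o)\|\ge\delta_0$.

**Lemma 4.** *Let $s$ be an $a$-flow with $s(o)>0$. Let $D_j$ be masks and $M_j=D_jA/a$. Suppose there are vectors $\xi_j$ and non-negative numbers $K_j,\eta(n)$ such that:*

1. *$\xi_j=M_j\xi_{j+1}$ and $\|\xi_j\|\le1$ for all $j\ge0$, and $\xi_0\ne0$;*
2. *$\|M_i\cdots M_{j-1}\|\le K_j$ for $0\le i\le j$, where the empty product is $I$;*
3. *for all nodes $n$ and all $\|y\|\le2$,*
$$
\big\|\tanh\big(\beta_{|n|}+s(n)Ay/a\big)-\tanh\beta_{|n|}-s(n)M_{|n|}y\big\|\le s(n)\eta(n);
$$
4. *$\sum_{n\in\pi}K_{|n|}\eta(n)\le\|\xi_0\|/2$ for every descending path $\pi$.*

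*Then $(A,\beta)$ is persistent on $\mathbf t$.*

*Proof.* Start (B.1) from $\delta(n)=s(n)\xi_h$ at depth $h$. If $s(n)=0$, then $s$ vanishes below $n$ and $\delta(n)=0$. At the other nodes write $\delta(n)=s(n)y(n)$.

For such a node with $|n|<h$, let $\bar y(n)$ be the average of the $y(c)$ with weights $as(c)/s(n)$. Then $\sum_c\delta(c)=s(n)\bar y(n)/a$. Hence

$$
y(n)=M_{|n|}\bar y(n)+r(n),
$$

where $\|r(n)\|\le\eta(n)$ provided that $\|\bar y(n)\|\le2$.

Let $i=|n|$, and let $n=n_i,n_{i+1},\dots$ be the random path of the flow. Iterating the last identity gives

$$
y(n)-\xi_i=\mathbb E\sum_{j=i}^{h-1}M_i\cdots M_{j-1}\,r(n_j).
$$

If $\|y\|\le2$ at all proper descendants of $n$ where $y$ is defined, the right side has norm at most $\|\xi_0\|/2$, so $\|y(n)\|\le2$ too. By induction from depth $h$, the estimate holds at the root. Thus $\|\delta(o)\|\ge s(o)\|\xi_0\|/2$ for every $h$. ∎

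**Lemma 5.** *Let $A$ be the matrix of a block.*

*(i) Let $(D_j)$ be a $p$-periodic sequence of masks with positive diagonals, and let $a=\rho(D_0A\cdots D_{p-1}A)^{1/p}$. If $a\operatorname{br}(\mathbf t)>1$, then $(A,\beta)$ is persistent for the periodic sequence $\beta_j\ge0$ given by $\operatorname{diag}(\tanh'\beta_j)=D_j$.*

*(ii) If $a=\gamma(A)$ and $\operatorname{cap}_a(\mathbf t)>0$, then $(A,\beta)$ is persistent for some $\beta$. If also $\rho(A)=\gamma(A)$, one can take $\beta=0$.*

*Proof.* We verify the conditions of Lemma 4. The constants $C$ do not depend on the parameters $\varepsilon$ and $R$ below.

(i) The matrix $P=M_0\cdots M_{p-1}$ has spectral radius one. Choose a complex eigenvector $w$ with eigenvalue $\lambda$, where $|\lambda|=1$ and $\operatorname{Re}w\ne0$. Put $\xi_{ip}=\operatorname{Re}(\lambda^{-i}w)$, and define the remaining terms by $\xi_j=M_j\xi_{j+1}$. This sequence is bounded, so a multiple of it satisfies condition 1.

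A product $M_i\cdots M_{j-1}$ is a power of $P$ with at most $2p$ further factors. Condition 2 therefore holds with $K_j=C(1+j)^{N_R}$. By Section 3.2, there is $q<1$ such that, for every $\varepsilon>0$, some $a$-flow has $s(o)>0$ and $s(n)\le\varepsilon q^{|n|}$. Since $\tanh''$ is bounded, condition 3 holds with $\eta(n)=Cs(n)$. Condition 4 follows for small $\varepsilon$.

(ii) Positive capacity implies $a>0$. In the norm $\nu$ of Lemma 1, every matrix $DA/a$ is non-expansive. Hence condition 2 holds with constant $K_j$, for any masks.

By (3), for each $j$ there are $\{0,1\}$-valued masks and a vector $\xi$ with $\nu(\xi)=\nu(M_0\cdots M_{j-1}\xi)=1$. All intermediate vectors also have $\nu$-norm one. A diagonal argument gives an infinite sequence of $\{0,1\}$-valued masks and $\nu$-unit vectors with $\xi_j=M_j\xi_{j+1}$. After rescaling, condition 1 holds. If $\rho(A)=\gamma(A)$, take instead $D_j=I$ and the vectors constructed in (i) with $p=1$.

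Let $R\ge1$. Set $(\beta_j)_i=0$ where $(D_j)_{ii}=1$, and $(\beta_j)_i=R+j$ elsewhere. Choose an $a$-flow with $s(o)>0$ and $\sum_{n\in\pi}s(n)^2\le\varepsilon^2$ on all descending paths, where $2\varepsilon\|A\|\le a$. For $|r|\le1$,

$$
|\tanh r-r|\le|r|^3/3,\qquad
|\tanh(R+j+r)-\tanh(R+j)|\le4e^{2-2(R+j)}|r| .
$$

So condition 3 holds with $\eta(n)=C\big(s(n)^2+e^{-2(R+|n|)}\big)$. The sum in condition 4 is $O(\varepsilon^2+e^{-2R})$, which is small enough for small $\varepsilon$ and large $R$. ∎

### B.2. Steering by Sub-trees

For a non-degenerate network, $F(u,\cdot)$ is a diffeomorphism from $\mathbb R^N$ onto $(-1,1)^N$. Its inverse $z\mapsto y$ is

$$
y^{(l)}=(\hat W^{(l)})^{-1}\big(\operatorname{artanh}z^{(l)}-W^{(l)}z^{(l-1)}\big),\qquad z^{(0)}=u. \tag{B.2}
$$

A *forest* is a finite collection of finite trees labeled by $\pm u_0$, and its *value* is the sum of their states. Let $G$ be the set of all values.

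**Lemma 6.** *For a non-degenerate DeepTESN:*

*(i) $G$ is dense in $\mathbb R^N$, and the states of finite trees are dense in $[-1,1]^N$.*

*(ii) For each bounded $X\subset\mathbb R^N$ there is $K$ such that every point of $X$ is a limit of values of forests with at most $K$ trees, all of degree at most $K$.*

*Proof.* (i) Since $F(-u,-y)=-F(u,y)$, negating all labels negates the value. Thus $G$ is an additive group. If it is not dense, the structure theorem for closed subgroups of $\mathbb R^N$ [4, Chapter VII] gives $f\ne0$ with $f\cdot g\in\mathbb Z$ for all $g\in G$.

Let $\psi_j$ be the state of a root with $j$ leaves, with all labels equal to $u_0$. Let $b_1,\dots,b_N$ be the entries in Definition 1. The pre-activation of unit $i$ at this root is $jb_i+O(1)$. Hence $|\psi_{j,i}-\operatorname{sign}b_i|$ lies between two positive multiples of $e^{-2|b_i|j}$.

The integers $f\cdot\psi_j$ converge to $f\cdot\operatorname{sign}b$, so

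$$
\sum_if_i(\psi_{j,i}-\operatorname{sign}b_i)=0
$$

for large $j$. This is impossible, because among the indices with $f_i\neq0$ the term with the smallest $|b_i|$ dominates all the others. So $G$ is dense. The points $F(u_0,g)$, $g\in G$, are states of finite trees and are dense in the cube.

(ii) We use the covering argument familiar from iterated function systems. Let $\Phi=F(u_0,\cdot)$. By the chain rule, $\Phi'(y)\to0$ as $\Phi(y)\to(1,\dots,1)$. Hence there is a closed ball $V$ of radius $r>0$ such that $\Phi$ is $\frac12$-Lipschitz on the concentric closed ball of radius $2r$. Choose a closed ball $Y\subset\Phi(V)$ of radius $r'>0$.

By (i) and compactness, there is a finite $G_0\subset G$ such that $V\subset G_0+Y$ and every point of $Y$ is within $r$ of $G_0$. Fix a forest for each element of $G_0$.

Given $v_0\in Y$, choose successively $g_i\in G_0$ and $v_{i+1}\in Y$ with

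$$
g_i+v_{i+1}\in V,\qquad v_i=\Phi(g_i+v_{i+1}).
$$

For $j\ge1$, choose $w_j\in G_0$ within $r$ of $v_j$, and put $w_i=\Phi(g_i+w_{i+1})$ for $i<j$. Downward induction gives $\|w_i-v_i\|\le2^{i-j}r$.

The vector $w_{j-1}$ is the state of a tree whose root carries the forests of $g_{j-1}$ and $w_j$. Each earlier $w_i$ is the state of a tree whose root carries the forest of $g_i$ and the tree of $w_{i+1}$. All degrees are bounded by a constant $K_0$ that depends only on the fixed forests.

Thus every point of $Y$, and by symmetry of $-Y$, is a limit of states of trees of degree at most $K_0$. The sum of $J$ copies of $Y$ and $J$ copies of $-Y$ is the ball of radius $2Jr'$ about the origin. It contains $X$ for large $J$. ∎

### B.3. Construction of the Extension

Suppose that $\operatorname{cap}_{\gamma_*}(\mathbf t)>0$, and let $B$ be a dominant block. By Lemma 5(ii), $(A_B,\beta)$ is persistent for some $\beta$, with a constant $\delta_0$. Let $z(n)\in(-1,1)^N$ equal $\tanh\beta_{|n|}$ on $B$ and zero elsewhere. Put

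$$
g(n)=F(u(n),\cdot)^{-1}(z(n))-\sum_cz(c).
$$

Then $z$ solves the system

$$
x(n)=F\Big(u(n),\,g(n)+\sum_cx(c)\Big) \tag{B.3}
$$

on $\mathbf t$. Perturb $z$ at depth $h$ in block $B$ only. Earlier blocks do not change, and the difference in $B$ obeys (B.1). So for each $h$ there are two assignments at depth $h$ whose root states under (B.3) are at least $\delta_0$ apart.

Let $\Lambda\ge1$ be a Lipschitz constant of $F(u,\cdot)$, valid for all $u$. There are countably many nodes, so Lemma 6(i) provides $g'(n)\in G$ with

$$
\sum_n\Lambda^{|n|+1}\|g'(n)-g(n)\|\le\delta_0/4. \tag{B.4}
$$

Replacing $g$ by $g'$ changes each root state by at most $\delta_0/4$, for every $h$.

Let $\mathbf t'$ be obtained by attaching to each node $n$ a forest of value $g'(n)$. At depth $h$, give the attached nodes the states of their finite sub-trees, and give the nodes of $\mathbf t$ the two assignments above. On the nodes of $\mathbf t$, equation (2) for $\mathbf t'$ is then (B.3) with $g'$. The resulting states at depth $h-1$ lie in $[-1,1]^N$, so they are valid initial conditions. Therefore $\Delta_{h-1}(\mathbf t')\ge\delta_0/2$ for all $h\ge1$, and the TESP fails on $\mathbf t'$.

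Finally, let $\mathbf t$ have bounded degree and $\gamma_*\operatorname{br}(\mathbf t)>1$. Lemma 1(ii) gives a masked product $R$ of $A_B$, of length $p$, with $\rho(R)^{1/p}\operatorname{br}(\mathbf t)>1$. By continuity of the spectral radius, its masks can be taken to have positive diagonals. Lemma 5(i) then gives a periodic $\beta$, so $z$ takes finitely many values. By (B.2), the compactness of $\mathcal U$ and the degree bound, $g$ is bounded. Lemma 6(ii) now achieves (B.4) with an extension of bounded degree. ∎

## Appendix C. Proof of Theorem 3

With null labels, $z\equiv0$ solves (2). Choose a block $B$ with $\rho(A_B)=\rho_*$. If the states at depth $h$ are supported on $B$, earlier blocks remain zero and block $B$ obeys (B.1) with $\beta=0$. As in Appendix B.3, persistence of $(A_B,0)$ implies that $\Delta_{h-1}(\mathbf t)$ is bounded away from zero.

Part (i) follows from Lemma 5(i) with $p=1$ and $D_0=I$.

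For part (ii), we have $\rho_*=\rho(A_B)\le\gamma(A_B)\le\gamma_*=\rho_*$. If $\operatorname{cap}_{\rho_*}(\mathbf t)>0$, Lemma 5(ii) shows that $(A_B,0)$ is persistent. If the capacity is zero, Theorem 1 gives the TESP for every labeling. ∎

## Appendix D. Proof of Theorem 4

Fix $\mathbf t\in\mathcal T_d$ and two initial conditions at depth $h$. With $e_B$ as in (A.1), define

$$
E_B(\tau)=d^{-(h-\tau)}\sum_{|n|=h-\tau}e_B(n),\qquad0\le\tau\le h .
$$

Then $E_B(0)\le1$ and $E_B(h)=e_B(o)$. The weights in each sum total at most one. Jensen's inequality applied to (A.1) therefore gives, for $\tau\ge1$,

$$
E_B(\tau)\le\tanh\big(d\gamma(A_B)E_B(\tau-1)+S_B(\tau)\big), \tag{D.1}
$$

where

$$
S_B(\tau)=C_0\sum_{B'<B}\big(E_{B'}(\tau)+dE_{B'}(\tau-1)\big).
$$

We bound $E_B$ by induction over the blocks. No constant below depends on $h$, $\mathbf t$ or the initial conditions. The bounds on $\Delta_h$ then follow from the equivalence of norms.

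*The case $d\gamma_*<1$.* Let $Y_B(\tau)=(d\gamma_*)^{-\tau}E_B(\tau)$. From $\tanh r\le r$,

$$
Y_B(\tau)\le\frac{\gamma(A_B)}{\gamma_*}Y_B(\tau-1)+C\sum_{B'<B}\big(Y_{B'}(\tau)+Y_{B'}(\tau-1)\big).
$$

Before the first dominant block, every $Y_B$ decays exponentially. For the first dominant block, $Y_B$ is therefore bounded. Each later non-dominant block preserves a polynomial bound, and each later dominant block raises its degree by at most one. Hence $Y_B(\tau)\le C(1+\tau)^{m-1}$ for all $B$.

*The case $d\gamma_*=1$.* Suppose that $S_B(\tau)\le C_1(1+\tau)^{-\alpha}$ with $0<\alpha\le3/2$. For the first block this holds with $\alpha=3/2$. If $B$ is not dominant, then $d\gamma(A_B)<1$, and (D.1) gives $E_B(\tau)\le C(1+\tau)^{-\alpha}$. If $B$ is dominant, then $\operatorname{artanh}r\ge r+r^3/3$ gives

$$
E_B(\tau)+\tfrac13E_B(\tau)^3\le E_B(\tau-1)+C_1(1+\tau)^{-\alpha}.
$$

Let $H(\tau)=K(1+\tau)^{-\alpha/3}$, where $K\ge1$ and $K^3/3\ge2K+C_1$. Since $\alpha\le3/2$, for $\tau\ge1$ we have

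$$
H(\tau-1)-H(\tau)\le\tfrac{\alpha}{3}K\tau^{-1-\alpha/3}\le2K(1+\tau)^{-\alpha}.
$$

Hence $H(\tau)+H(\tau)^3/3\ge H(\tau-1)+C_1(1+\tau)^{-\alpha}$. As $r+r^3/3$ is increasing, induction on $\tau$ gives $E_B\le H$. Each dominant block thus divides the exponent by three, and the final exponent is $\frac32\cdot3^{-m}=1/(2\cdot3^{m-1})$.

*Optimality.* Take $m$ layers of one unit, with $W^{(l)}=1$ and $\hat W^{(l)}=\gamma_*$, on the perfect $d$-ary tree with null labels. Put $a=d\gamma_*$. We compare the null solution with the one whose states at depth $h$ all equal $1$. At depth $h-\tau$ the latter satisfies

$$
x^{(l)}_\tau=\tanh\big(ax^{(l)}_{\tau-1}+x^{(l-1)}_\tau\big),\qquad x^{(0)}_\tau=0,\qquad x^{(l)}_0=1\quad(1\le l\le m).
$$

We have $\Delta_h\ge x^{(m)}_h>0$.

If $a<1$, the upper bound shows that the arguments $r_{l,\tau}$ of $\tanh$ are summable. Hence $c_1=\prod_{l,\tau}\tanh(r_{l,\tau})/r_{l,\tau}$ is positive. Write each $\tanh$ as its argument times the corresponding factor, and expand the recursion. Every term uses each factor at most once. So $x^{(m)}_h$ is at least $c_1$ times the solution of the linear recursion:

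$$
x^{(m)}_h\ge c_1\binom{h+m-1}{m-1}a^h .
$$

If $a=1$, the inequality $\tanh r\ge r/\sqrt{1+r^2}$ gives $x^{(1)}_\tau\ge(1+\tau)^{-1/2}$. The recursion preserves order and starts at the largest state, so each $x^{(l)}_\tau$ is non-increasing in $\tau$. By the upper bound it tends to zero. Thus, for $l>1$ and large $\tau$,

$$
x^{(l-1)}_\tau=\operatorname{artanh}x^{(l)}_\tau-x^{(l)}_{\tau-1}\le\operatorname{artanh}x^{(l)}_\tau-x^{(l)}_\tau\le\big(x^{(l)}_\tau\big)^3 .
$$

It follows that $x^{(m)}_h\ge(1+h)^{-1/(2\cdot3^{m-1})}$ for all large $h$. ∎
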